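# Multi-View Causal Representation Learning without Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially observed multi-view model of Yao et al. (2024), one encoder per view learns all shared content blocks at once. Their objective aligns selected coordinates and maximizes entropy after an auxiliary *projection*, introduced as a proof device. We ask what can be learned when the projection is removed. We give a necessary and sufficient condition for an identifying optimum to survive, and show that connected systems of views fall into three classes. If the views are nested, an identifying optimum always exists. If they are not nested but some latent enters every view, the unavoidable error vanishes with the dependence between latents; for Gaussian latents, a semidefinite system describes exactly what can be retained. If no latent enters every view, an arbitrarily weak dependence can destroy a constant share of the content in *every* optimum. For individually identifiable Gaussian latents, the best total $\mathrm R^2$ lies between the independence number and the Lovász number of their correlation graph, whatever the size of the correlations.

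## 1 Introduction

Different measurements of one system usually reveal different, overlapping parts of its state. Multi-view causal representation learning uses these overlaps to recover latent variables that may depend on each other. With two views, the shared *content* is learned by aligning two representations and maximizing their entropy (von Kügelgen et al., 2021; Daunhawer et al., 2023).

With more views, every subset of views has its own content. Yao et al. (2024, Thm. 3.8) use one encoder per view and read each content from a selected set of its coordinates. This creates a tension: maximal entropy makes the coordinates independent, while the contents are dependent. They resolve it by measuring entropy after a learned projection, and remark that uniformity and disentanglement otherwise conflict unless all latents are independent.

It is natural to expect that the projection can be omitted at a small price when the dependence is small. We show that this depends on which view sees which latent. In the running example of Yao et al., two latents enter all four views and four further latents enter three views each. Let the latter be Gaussian with pairwise correlation $0.01$, and independent of the former. Without projections, their best total $\mathrm R^2$ is $3.88$ out of $4$. Now delete the two common latents, which carry no information about the other four. The best total drops to exactly $1$.

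Our contributions are:

1. An exact criterion, for every latent distribution, for the projections to be dispensable (Thm. 3.1).
2. Bounds on every optimum that do not weaken as the dependence vanishes (Thms. 3.2 and 3.3).
3. A proof that any latent common to all views removes this discontinuity, with the exact trade-off in the Gaussian case (Thms. 3.4 and 3.5). This completes a classification of connected designs (Cor. 3.6).

## 2 Problem Formulation

Let $z=(z_1,\dots,z_N)\sim p$ take values in a product of open intervals. We observe $x_k=f_k(z_{S_k})$ for $k\in[K]$, and call $(S_k)_k$ the *design*. A nonempty $V\subseteq[K]$ has content $C_V=\bigcap_{k\in V}S_k$. The *joint content* is $C=C_{[K]}$.

**Assumption 2.1 (General Assumptions).**

(i) Each $f_k$ is a diffeomorphism, $|S_k|\ge2$, and every latent enters some view.

(ii) All marginal densities of $p$ are smooth and positive, and all conditional distribution functions $F(z_j\mid z_A)$ are smooth.

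The *signature* of latent $j$ is $\sigma(j)=\{k:j\in S_k\}$. An *atom* is a class of latents with equal signature. For $j$ in an atom $a$, write $\sigma(a)=\sigma(j)$ and

$$D_j=D_a=C_{\sigma(a)},\qquad P_a=D_a\setminus a=\{i:\sigma(i)\supsetneq\sigma(a)\}.$$

Thus $D_a$ is the smallest content containing $a$. A design is *laminar* (nested) if any two signatures are comparable or disjoint. It is *connected* if the graph joining views that share a latent is connected.

> **Example 2.2.** The running example of Yao et al. has $S_1=\{1,2,3,4,5\}$, $S_2=\{1,2,3,5,6\}$, $S_3=\{1,2,3,4,6\}$ and $S_4=\{1,2,4,5,6\}$. Here $C=\{1,2\}$ and $D_j=\{1,2,j\}$ for $j\ge3$. In the *reduced example*, we delete $z_1,z_2$, so that $C=\emptyset$ and $D_j=\{j\}$.

**Definition 2.3 (Projection-Free Objective).** Let $R=(r_k)_k$ be smooth encoders $r_k:\mathcal X_k\to(0,1)^{S_k}$. For $|V|\ge2$ and $k\in V$, a selector $\phi^{V,k}$ picks a subvector $\phi^{V,k}\oslash r_k$ whose length depends only on $V$. Let $\Phi$ be the family of selectors, and put

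$$\mathcal L_0(R,\Phi)=\sum_{|V|\ge2}\ \sum_{k<l\in V}\mathbb E\big\|\phi^{V,k}\oslash r_k(x_k)-\phi^{V,l}\oslash r_l(x_l)\big\|_2-\sum_kH(r_k(x_k)).$$

The *canonical selectors* pick the coordinates indexed by $C_V$.

This is the loss of Yao et al. with identity projections. Each $-H$ is a Kullback–Leibler divergence from the uniform law, so $\mathcal L_0\ge0$. For canonical selectors the infimum is zero (Lemma A.3), but it need not be attained. We therefore include limits.

**Definition 2.4 (Limit Optimum).** A *limit optimum* $(z,u_1,\dots,u_K)$ is a limit in distribution of $(z,r_1^n(x_1),\dots,r_K^n(x_K))$ along a sequence with $\mathcal L_0(R^n,\Phi)\to0$, for some $\Phi$.

Every exact zero of $\mathcal L_0$ is a limit optimum. In a limit optimum each $u_k$ is uniform, and the *learned block* $\hat c_V=\phi^{V,k}\oslash u_k$ does not depend on $k\in V$. We set $\hat c_{\{k\}}=u_k$ and $\hat c_a=\hat c_{\sigma(a)}$. The score of a square-integrable target $y=y(z)$ is

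$$\mathrm R^2(y\mid\hat c_V)=\operatorname{Var}\mathbb E[y\mid\hat c_V]\,/\operatorname{Var}y .$$

By compactness, an upper bound on a sum of scores over all limit optima also holds, up to any $\eta>0$, for all $L$-Lipschitz readouts of all encoders whose loss is small enough in terms of $p$, $L$ and $\eta$.

## 3 Identifiability Theory

**High-Level Overview.** With projections, the encoders $f_k^{-1}$ attain zero loss and recover every content (Yao et al., 2024, App. C.2). We study how much of this best case remains without them. All upper bounds hold for arbitrary selectors, so they also cover selectors chosen by an information-sharing regularizer. All constructions use the canonical selectors. Proofs are in App. A.

For $j$ in an atom $a$, define

$$\tau_j(z)=F\big(z_j\mid z_{P_a},\,(z_i)_{i\in a,\,i<j}\big).$$

Also define

$$q_k=\prod_{a\subseteq S_k}p(z_a\mid z_{P_a}),\qquad \Delta(p)=\sum_k\mathrm{KL}(p_{S_k}\,\|\,q_k).$$

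**Theorem 3.1 (Exact Criterion).** *With canonical selectors, the encoders $\tau_{S_k}\circ f_k^{-1}$ recover every content up to a diffeomorphism and have loss $\Delta(p)$. The following are equivalent:*

*(a) $\Delta(p)=0$.*

*(b) Some exact zero of $\mathcal L_0$ recovers every content up to a diffeomorphism.*

*(c) In some limit optimum, $z_{C_V}$ is almost surely a function of $\hat c_V$ for all $|V|\ge2$.*

> **Intuition.** An atom can be standardized conditionally on latents that are more widely shared. Only the remaining dependence matters. In Example 2.2, the projections are dispensable exactly when any three of $z_3,\dots,z_6$ are mutually independent given $(z_1,z_2)$.

**What if the criterion almost holds?** The *maximal correlation* of two random vectors is the supremum of the correlations between their square-integrable functions.

**Theorem 3.2 (Disjoint Contents).** *Suppose $V\cap V'\ne\emptyset$ and $C_V\cap C_{V'}=\emptyset$, and let $z_{C_V}$ and $z_{C_{V'}}$ have maximal correlation $s>0$. If $y(z_{C_V})$ and $y'(z_{C_{V'}})$ have correlation $\rho$, then every limit optimum satisfies*

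$$\mathrm R^2(y\mid\hat c_V)+\mathrm R^2(y'\mid\hat c_{V'})\le1+\sqrt{1-\rho^2/s^2}.$$

**Discussion.** Only the ratio $\rho/s$ appears. Mixing the joint law of the two contents with the product of its marginals scales $\rho$ and $s$ equally, so the bound is unchanged until the dependence is exactly zero.

The effect accumulates over many latents. Call $j$ *isolated* if $D_j=\{j\}$. These are the latents that intersections of views single out. Suppose the isolated latents are jointly Gaussian with mean zero, unit variances and correlations $\rho_{ij}$. Their *correlation graph* $G$ joins $i\neq j$ if they enter a common view and $\rho_{ij}\ne0$. Put

$$\mathrm{val}=\sup_{\text{limit optima}}\ \sum_{j\text{ isolated}}\mathrm R^2(z_j\mid\hat c_{\sigma(j)}).$$

Let $\iota(G)$ be the independence number. The Lovász number (Lovász, 1979, Thm. 5) is $\vartheta(G)=\max\sum_j\langle w_0,w_j\rangle^2$, taken over unit vectors $w_0,w_j$ with $w_i\perp w_j$ on every edge.

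**Theorem 3.3 (Isolated Gaussian Latents).**

*(i) We have $\iota(G)\le\mathrm{val}\le\vartheta(G)$. In particular, $\mathrm{val}=\iota(G)$ for perfect graphs, and $\mathrm{val}=1$ for complete graphs.*

*(ii) If $\sum_{j\sim i}|\rho_{ij}|\le1$ for every $i$, then $\mathrm{val}=\iota(G)$.*

*(iii) Every graph $G$ of minimum degree at least one is the correlation graph of a Gaussian model with $\mathrm{val}\ge\vartheta(G)/28$.*

> **Intuition.** Under weak dependence, the best possible outcome is to keep a largest uncorrelated set of latents and abandon the others. In the reduced example, $\mathrm{val}=4$ for independent latents, and $\mathrm{val}=1$ whenever all six correlations are nonzero. Part (iii) shows that $\vartheta$ is the right upper bound in terms of $G$, up to a universal constant.

**What does joint content change?** The fine digits of a common latent are randomness that all encoders share. Shared noise can cancel a weak dependence cheaply.

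**Theorem 3.4 (Stability from Joint Content).** *Let $C\ne\emptyset$ and $d=\max_k|S_k|$. For every $p$ there is a random vector $u\in[0,1]^N$ such that $(z,u_{S_1},\dots,u_{S_K})$ is a limit optimum and*

$$\mathbb E\|u-\tau(z)\|_\infty\le2^{K+d+1}\,\Delta(p)^{1/(2d+2)}.$$

Each learned block $u_{C_V}$ is then close to $\tau_{C_V}(z)$, a diffeomorphic image of the true content.

For Gaussian latents we can say exactly what is attainable. Define the innovations $\varepsilon_a=z_a-\mathbb E[z_a\mid z_{P_a}]$, with covariances $\Gamma_a$.

**Theorem 3.5 (Exact Gaussian Trade-Off).** *Let $C\ne\emptyset$ and $z\sim\mathcal N(0,\Sigma)$. There is a limit optimum with $\operatorname{Cov}\mathbb E[\varepsilon_a\mid\hat c_a]=\Lambda_a$ for all atoms $a$ if and only if there are $N\times N$ matrices $B$ and $M=M^\top$ such that*

$$M\succeq B\Sigma B^\top,\qquad B_{ij}=0\ \text{ for } j\notin D_i,\qquad M_{aa}=B_{aa}\Gamma_a=\Lambda_a,$$

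*and $M_{ab}=0$ whenever distinct atoms $a,b$ enter a common view.*

By a Schur complement, this is a semidefinite feasibility problem.

> **Intuition.** In Example 2.2, let $\Pi$ be the correlation matrix of $\varepsilon_3,\dots,\varepsilon_6$, and let $\alpha_j=\mathrm R^2(\varepsilon_j\mid\hat c_{\sigma(j)})$. Entry $j$ of $Bz$ is $\alpha_j\varepsilon_j$ plus a linear function of $(z_1,z_2)$, which is best taken to be zero. The condition becomes $\operatorname{diag}(\alpha)\succeq\operatorname{diag}(\alpha)\Pi\operatorname{diag}(\alpha)$, that is, $0\preceq\operatorname{diag}(\alpha)\preceq\Pi^{-1}$. For a common correlation $\rho\in(0,1)$, testing against the all-ones vector gives $\sum_j\alpha_j\le4/(1+3\rho)$, and equal scores attain this. These are the numbers quoted in §1.

**Corollary 3.6 (Classification of Designs).** *A connected design belongs to exactly one of three classes.*

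1. *It is laminar. Then an identifying exact optimum exists for every $p$.*
2. *It is not laminar and $C\ne\emptyset$. Then some $p$ admit no identifying limit optimum, but the error in Thm. 3.4 tends to zero with $\Delta(p)$.*
3. *It has $C=\emptyset$. Then there are latents $i,j$ and Gaussian laws with arbitrarily small $\Delta(p)>0$ for which every limit optimum satisfies $\mathrm R^2(z_i\mid\hat c_{\sigma(i)})+\mathrm R^2(z_j\mid\hat c_{\sigma(j)})\le1$.*

## 4 Related Work and Special Cases

**Content identification.** Every two-view design is laminar, so the obstruction is absent from the settings of von Kügelgen et al. (2021) and Daunhawer et al. (2023). The closest positive result is by Eastwood et al. (2023), who maximize the joint entropy of several aligned blocks and assume that content and styles are jointly independent. Thm. 3.1 gives the exact condition in the partially observed model, and corrects the remark of Yao et al. that mutual independence is required. The condition is a lattice conditional independence model (Andersson & Perlman, 1993) within each view. The map $\tau$ adapts the construction of Rosenblatt (1952).

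**Projection heads.** Xue et al. (2024), Ouyang et al. (2025) and Chaudhry (2026) explain the benefit of a head through training bias, information bottlenecks and geometry. Our obstruction holds for unrestricted encoders and arises from the overlap of three or more views.

**Non-identifying optima.** Santoso et al. (2026) exhibit an aligned, isotropic optimum that omits the content. Zaliaduonis et al. (2026) show that restricted positive pairs make isometric recovery suboptimal for InfoNCE. Thms. 3.2 and 3.3 constrain every optimum under nonlinear readouts, by an amount that does not shrink with the dependence.

**Removing dependence by local processing.** The operator view of maximal correlation is classical (Witsenhausen, 1975). Calmon et al. (2015) study the one-sided problem of releasing an output independent of a second variable. D'Ariano et al. (2007) cancel correlations of Gaussian quantum states by adding correlated noise; the construction for Thm. 3.5 uses the same idea. The power-series step in Thm. 3.3(iii) is Krivine's (1979) device. We are not aware of earlier versions of the Lovász bound or of the classification.

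## 5 Discussion and Conclusion

The projections of Yao et al. are more than a technical convenience. Without them and without joint content, an arbitrarily weak dependence can exclude every approximately identifying optimum. One common latent restores stability, even if it is pure noise.

Our results concern population optima, and we report no experiments. The positive results show that a good optimum exists, not that training selects it. The negative results apply as the loss approaches zero; identifying encoders with the small positive loss $\Delta(p)$ always exist. They also concern stable readouts, since invertible encoders can hide information at scales that vanish with the loss. We do not claim that the exponent in Thm. 3.4 is sharp. The exact value in Thm. 3.3 remains open for imperfect graphs with strong correlations.

## Appendix A: Proofs

### A.1 Properties of Limit Optima

We establish three lemmas:

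1. Approximate alignment imposes conditional independences in the limit (Lemma A.1).
2. Uniformity then makes certain predictions orthogonal (Lemma A.2).
3. Suitable randomized encoders are limits of smooth ones (Lemma A.3).

Fix a limit optimum and a sequence defining it. Call a subvector $Y^n$ of the encoder outputs *$A$-local* if $Y^n-g^n(z_A)\to0$ in probability for some Borel maps $g^n$ into the unit cube. Let $Y$ denote the corresponding subvector of the limit.

**Lemma A.1 (Locality).**

*(i) If $Y^n$ is $A$-local and $A'$-local, it is $(A\cap A')$-local. In particular, the coordinates selected for $V$ are $C_V$-local.*

*(ii) If $Y^n$ is $A$-local, then $Y\perp z\mid z_A$.*

*(iii) If $Y^n$ is $A$-local and $Y'^n$ is $A'$-local with $A\cap A'=\emptyset$, then $Y\perp Y'\mid z$.*

*Proof.* Let $\pi$ be the product of the one-dimensional marginals of $p$. The two measures are equivalent. Hence they define the same convergence in probability, and the same weak-* convergence in $L^\infty$.

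(i) Let $E_A$ denote conditional expectation given $z_A$ under $\pi$. Locality means $\|Y^n-E_AY^n\|_{L^2(\pi)}\to0$. Since $E_AE_{A'}=E_{A\cap A'}$,

$$\|Y^n-E_{A\cap A'}Y^n\|\le\|Y^n-E_AY^n\|+\|Y^n-E_{A'}Y^n\|\to0.$$

Alignment makes a block selected for $V$ $S_l$-local for every $l\in V$, which gives the second claim.

(ii) Let $\psi$ be continuous on the closed cube. The law of $z$ is fixed, so convergence in distribution gives $\mathbb E[\psi(Y^n)h(z)]\to\mathbb E[\psi(Y)h(z)]$ for all $h\in L^1(p)$. Thus $\psi(g^n(z_A))$ converges weak-* to $\mathbb E[\psi(Y)\mid z]$. This limit is therefore a function of $z_A$.

(iii) The product $\psi(g^n(z_A))\,\psi'(g'^n(z_{A'}))$ converges weak-* to $\mathbb E[\psi(Y)\psi'(Y')\mid z]$. Test it under $\pi$ against bounded products $\prod_jh_j(z_j)$, whose span is dense in $L^1(\pi)$. These integrals factor because $A$ and $A'$ are disjoint. The limit therefore also equals $\mathbb E[\psi(Y)\mid z]\,\mathbb E[\psi'(Y')\mid z]$. ∎

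**Lemma A.2 (Orthogonality).** *Let $V\cap V'\ne\emptyset$, and let $y,y'$ be centered square-integrable functions of $z$. Put $\hat y=\mathbb E[y\mid\hat c_V]$ and $g=\mathbb E[\hat y\mid z]$. Define $\hat y'$ and $g'$ likewise from $y'$ and $V'$.*

*(i) $g$ is a centered function of $z_{C_V}$, and $\mathbb Eg^2\le\mathbb E\hat y^2=\mathbb E[gy]$.*

*(ii) If $\mathbb E[y\mid z_{C_V\cap C_{V'}}]=0$, then $\mathbb E[\hat y\hat y']=0$.*

*(iii) If $C_V\cap C_{V'}=\emptyset$, then $\mathbb E[gg']=0$.*

*Proof.* Part (i) follows from Lemma A.1(ii), Jensen's inequality, and $\mathbb E[gy]=\mathbb E[\hat yy]=\mathbb E\hat y^2$.

For (ii), choose $k\in V\cap V'$. Both learned blocks are subvectors of $u_k$, whose coordinates are independent. They are therefore conditionally independent given the vector $W$ of coordinates they have in common. Hence

$$\mathbb E[\hat y\hat y']=\mathbb E\big[\mathbb E[y\mid W]\,\mathbb E[y'\mid W]\big].$$

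Lemma A.1(i,ii) gives $W\perp z\mid z_{C_V\cap C_{V'}}$, so $\mathbb E[y\mid W]=0$.

In (iii), the hypothesis of (ii) holds because $y$ is centered. Lemma A.1(iii) then gives $\mathbb E[gg']=\mathbb E[\hat y\hat y']=0$. ∎

We use the following result of Brenier & Gangbo (2003): *for $d\ge2$, every Lebesgue-measure-preserving Borel map of the $d$-dimensional cube is an $L^2$ limit of smooth measure-preserving diffeomorphisms of the cube.*

**Lemma A.3 (Realization).** *Let $\xi$ be uniform on $(0,1)^N$ and independent of $z$. Let $u_j=g_j(z_{D_j},\xi_{D_j})\in[0,1]$ with $g_j$ Borel, and suppose that each $u_{S_k}$ is uniform. Then $(z,u_{S_1},\dots,u_{S_K})$ is a limit optimum for the canonical selectors. The approximating encoders can be chosen to be diffeomorphisms.*

*Proof.* **Step 1: removing the randomness.** Let $\xi^n_j$ be the fractional part of $nz_j$. By the Riemann–Lebesgue lemma, $(z,\xi^n)\Rightarrow(z,\xi)$. Approximate each $g_j$ in $L^1$ by continuous $[0,1]$-valued functions of the same arguments, and diagonalize. This yields Borel functions $y^n_j$ of $z_{D_j}$ with $(z,y^n)\Rightarrow(z,u)$. Since $D_j\subseteq S_k$ for $j\in S_k$, the vector $y^n_{S_k}$ is a function of $z_{S_k}$.

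**Step 2: exact uniformity.** Fix $k$ and partition the cube into congruent subcubes $Q$ of side $1/m$. The events $\{y^n_{S_k}\in Q\}$ have probabilities tending to $|Q|$. The law of $z_{S_k}$ is nonatomic. We can therefore change this partition of the latent space on a set of probability $o(1)$ so that the probabilities equal $|Q|$, and then map each part onto its subcube with uniform conditional law. Letting $m\to\infty$ slowly gives uniform Borel functions $\tilde y^n_k$ of $z_{S_k}$ with $\mathbb E\|\tilde y_k^n-y^n_{S_k}\|\to0$.

**Step 3: smoothing.** Successive conditional distribution functions define a diffeomorphism $F_k$ that makes $z_{S_k}$ uniform. Write $\tilde y^n_k=\omega^n\circ F_k$, where $\omega^n$ preserves Lebesgue measure. Choose a measure-preserving diffeomorphism $\tilde\omega^n$ within $1/n$ of $\omega^n$ in $L^2$, and set $r^n_k=\tilde\omega^n\circ F_k\circ f_k^{-1}$.

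Every entropy term is then zero. Moreover $\mathbb E\|r_k^n(x_k)-y^n_{S_k}\|\to0$ for every $k$. So the alignment terms tend to zero, and the limit is as claimed. ∎

Taking $u=\xi$ shows that $\inf_R\mathcal L_0=0$ for canonical selectors.

### A.2 Proof for Thm. 3.1

Order the atoms by non-increasing signature size. If $j\in C_V$, then $D_j\subseteq C_V$. So $\tau_{C_V}$ depends only on $z_{C_V}$ and is a triangular diffeomorphism onto the open cube. For $V=\{k\}$ its Jacobian determinant is $q_k$. The encoders are exactly aligned, and a change of variables gives $-H(\tau_{S_k}(z))=\mathrm{KL}(p_{S_k}\|q_k)$. This proves the first claim and (a)⇒(b). The implication (b)⇒(c) is immediate.

Assume (c). Fix a view $k$ and list its atoms $a_1,a_2,\dots$ in the above order. Fix $i$, and put $A=a_1\cup\dots\cup a_{i-1}$ and $P=P_{a_i}\subseteq A$. By the chain rule, it suffices to show

$$z_{a_i}\perp z_A\mid z_P. \tag{A.1}$$

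If $\sigma(a_i)=\{k\}$, then $P=A$ and there is nothing to prove.

Otherwise, all of $a_1,\dots,a_i$ enter at least two views. Let $U=\hat c_{a_i}$, and let $U'$ consist of all coordinates of $u_k$ that occur in $\hat c_{a_1},\dots,\hat c_{a_{i-1}}$. Let $W$ consist of the coordinates common to $U$ and $U'$. Uniformity gives $U\perp U'\mid W$. By (c), $(z_{a_i},z_P)$ is a function of $U$, and $z_A$ is a function of $U'$. Hence

$$(z_{a_i},z_P)\perp z_A\mid W .$$

Since $P\subseteq A$, the vector $z_P$ is conditionally independent of itself given $W$. It is therefore a function of $W$.

For $t<i$, the ordering gives $a_i\not\subseteq D_{a_t}$, so $D_{a_i}\cap D_{a_t}\subseteq P$. By Lemma A.1, the sequence defining $W$ is $P$-local, and $W\perp z\mid z_P$. The conditional law of $z$ given $W$ thus equals its conditional law given $z_P$. This proves (A.1). ∎

### A.3 Proof for Thm. 3.2

Standardize $y$ and $y'$, and let $\alpha,\alpha'$ be their scores. We may assume that both are positive. Consider the direct sum of the centered $L^2$ spaces of $z_{C_V}$ and $z_{C_{V'}}$, with the form

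$$\langle f\oplus f',h\oplus h'\rangle=\mathbb E[fh]+\mathbb E[f'h']+s^{-1}\big(\mathbb E[fh']+\mathbb E[f'h]\big).$$

By the definition of $s$, this form is positive semidefinite. We quotient out its null space.

Take $g,g'$ from Lemma A.2, and put $w=g/\sqrt\alpha$ and $w'=g'/\sqrt{\alpha'}$. These vectors are orthogonal and have norm at most one. Also $\langle w,y\rangle^2=\alpha$ and $\langle w',y'\rangle^2=\alpha'$.

The unit vectors $y,y'$ have inner product $\rho/s$. The difference of the projections onto them therefore has operator norm $\sqrt{1-\rho^2/s^2}$. By Bessel's inequality,

$$\alpha+\alpha'\le\langle w,y\rangle^2+\langle w',y\rangle^2+\sqrt{1-\rho^2/s^2}\le1+\sqrt{1-\rho^2/s^2}.\qquad∎$$

### A.4 Proof for Thm. 3.3

**Part (i).** Let $I$ be an independent set of $G$, and let $F_{\mathcal N}$ be the standard normal distribution function. Put $u_j=F_{\mathcal N}(z_j)$ for $j\in I$, and $u_j=\xi_j$ for all other latents. Members of $I$ that enter a common view are uncorrelated and jointly Gaussian, hence mutually independent. Lemma A.3 gives $\mathrm{val}\ge|I|$.

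For the upper bound, fix a limit optimum with scores $\alpha_j$. Apply Lemma A.2 with $y=z_j$ and $V=\sigma(j)$ to obtain $g_j$. Expand it in orthonormal Hermite polynomials:

$$g_j=\sqrt{\alpha_j}\sum_{m\ge1}c_{jm}h_m(z_j),\qquad c_{j1}=\sqrt{\alpha_j},\qquad\sum_mc_{jm}^2\le1 .$$

If $\alpha_j=0$, take all $c_{jm}=0$. Mehler's formula states that $\mathbb E[h_m(z_i)h_l(z_j)]=\mathbf 1_{m=l}\,\rho_{ij}^m$. On an edge, Lemma A.2(iii) therefore gives $\sum_mc_{im}c_{jm}\rho_{ij}^m=0$. Since $\rho_{ij}\ne0$, we may divide by it:

$$\sum_{m\ge1}c_{im}c_{jm}\rho_{ij}^{m-1}=0\qquad(i\sim j). \tag{A.2}$$

Choose unit vectors $v_j$ with $\langle v_i,v_j\rangle=\rho_{ij}$, and put

$$w_j=\bigoplus_{m\ge1}c_{jm}\,v_j^{\otimes(m-1)},\qquad w_0=1\oplus0\oplus0\oplus\cdots.$$

Then $\|w_j\|\le1$ and $\langle w_0,w_j\rangle^2=\alpha_j$. By (A.2), $w_i\perp w_j$ on edges. Extend each $w_j$ to a unit vector using a new orthogonal direction. This gives $\sum_j\alpha_j\le\vartheta(G)$. Finally, $\vartheta=\iota$ for perfect graphs (Lovász, 1979).

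**Part (ii).** Separate the term $m=1$ in (A.2) and apply Cauchy–Schwarz to the rest. On every edge,

$$\alpha_i\alpha_j\le\rho_{ij}^2(1-\alpha_i)(1-\alpha_j).$$

In particular, $\alpha_i+\alpha_j\le1$. If $\alpha_j\le\alpha_i$, it follows that $\alpha_j\le1/2$ and $\alpha_j(1-\alpha_j)\le\alpha_i(1-\alpha_i)$. Hence

$$\alpha_j^2\le\frac{\alpha_i\alpha_j(1-\alpha_i)}{1-\alpha_j}\le\rho_{ij}^2(1-\alpha_i)^2 .$$

Build an independent set $I$ greedily, in order of decreasing score. Every $j\notin I$ has a neighbor $i\in I$ with $\alpha_i\ge\alpha_j$. Therefore

$$\sum_j\alpha_j\le\sum_{i\in I}\Big(\alpha_i+(1-\alpha_i)\sum_{j\sim i}|\rho_{ij}|\Big)\le|I|\le\iota(G).$$

**Part (iii).** Use one view $\{i,j\}$ for each edge. For each vertex $j$, add a view containing $z_j$ and a new, independent standard normal latent. The isolated latents are then exactly the vertices of $G$.

Take optimal vectors for $\vartheta(G)$. Perturb $w_0$ slightly and change signs, so that $\langle w_0,w_j\rangle=\sqrt{t_j}>0$ for all $j$ and $\sum_jt_j\ge\frac{10e}{28}\vartheta(G)$. This is possible because $10e<28$.

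The vectors $\tilde w_j=w_j-\sqrt{t_j}\,w_0$ have norm at most one, and $\langle\tilde w_i,\tilde w_j\rangle=-\sqrt{t_it_j}$ on edges. Define

$$\rho_{ij}=2\operatorname{artanh}\big(\tfrac25\langle\tilde w_i,\tilde w_j\rangle\big)\quad(i\ne j),\qquad\rho_{jj}=1 .$$

The Taylor coefficients of $\operatorname{artanh}$ are nonnegative, and $2\operatorname{artanh}(2/5)<1$. By the Schur product theorem, $(\rho_{ij})$ is a positive definite correlation matrix. Put $\beta_j=\sqrt{2t_j/5}$. On edges, $\tanh(\rho_{ij}/2)=-\beta_i\beta_j\ne0$, so the correlation graph is $G$.

Use $\xi_j$ to draw a sign $\zeta_j$ with

$$\mathbb E[\zeta_j\mid z]=\tfrac12\big(\cos z_j-e^{-1/2}+\beta_j\sin z_j\big).$$

The right side has mean zero and absolute value at most $\frac12(\sqrt{7/5}+e^{-1/2})<1$. On an edge,

$$4\,\mathbb E[\zeta_i\zeta_j]=e^{-1}\big(\cosh\rho_{ij}-1+\beta_i\beta_j\sinh\rho_{ij}\big)=0 .$$

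So $\zeta_i$ and $\zeta_j$ are independent uniform signs.

Put $u_j=(1+\zeta_j\theta_j)/2$, where $\theta_j$ is a further independent uniform variable extracted from $\xi_j$. For the added latents, use their own coordinates of $\xi$. Lemma A.3 applies, and the scores are

$$\alpha_j=(\mathbb E[z_j\zeta_j])^2=\frac{\beta_j^2}{4e}=\frac{t_j}{10e}.$$

Their sum is at least $\vartheta(G)/28$. ∎

### A.5 Proof for Thm. 3.4

Choose $j_0\in C$. It belongs to every $D_j$, so in Lemma A.3 all coordinates may use random variables generated from $\xi_{j_0}$.

If $\Delta(p)=0$, take $u=\tau(z)$. If $\Delta(p)\ge1$, take $u=\xi$. Otherwise, put $\delta=\sqrt{\Delta(p)}$ and $m=\lceil\delta^{-1/(d+1)}\rceil$. By Pinsker's inequality, each $\tau_{S_k}(z)$ is within total variation $\delta$ of the uniform law.

Let $\ell_j=\lceil m\tau_j(z)\rceil$, and let $1+\mu$ be the density of $\ell$ relative to the uniform law on $[m]^N$. Let $E_A$ average over the coordinates outside $A$. These operators commute, and $\|E_A\mu\|_\infty\le m^d\delta$ whenever $A$ lies within a view. Define

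$$\kappa=\mu-\prod_k(I-E_{S_k})\,\mu,\qquad\eta=2^Km^d\delta .$$

Then $E_{S_k}\kappa=E_{S_k}\mu$ for every $k$. Expanding the product writes $\kappa$ as a signed sum of the $2^K-1$ functions $E_{C_V}\mu$. So $\kappa$ has mean zero and $\|\kappa\|_\infty\le\eta$. Thus $1-\kappa/\eta$ is a probability density.

Using $\xi_{j_0}$, replace the whole vector $\ell$, with probability $\eta/(1+\eta)$, by an independent sample from this density. The resulting vector $\ell'$ has density

$$\frac{1+\mu+\eta-\kappa}{1+\eta},$$

whose marginal on every view is uniform.

Set $u_j=(\ell'_j-\theta_j)/m$, with independent uniform $\theta_j$. Each $u_j$ depends only on $z_{D_j}$ and $\xi_{j_0}$, so Lemma A.3 applies. Since $m\le2\delta^{-1/(d+1)}$,

$$\mathbb E\|u-\tau(z)\|_\infty\le\frac1m+\eta\le(1+2^{K+d})\,\delta^{1/(d+1)}.\qquad∎$$

### A.6 Proof for Thm. 3.5

**Necessity.** Put $y_a=\mathbb E[\varepsilon_a\mid\hat c_a]$ and $M=\operatorname{Cov}(y)$. Let $Bz$ be the best linear predictor of $y$ from $z$. Then $M\succeq B\Sigma B^\top$.

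By Lemma A.2(i), $\mathbb E[y_a\mid z]$ is a function of $z_{D_a}$. The Gaussian residual $z-\mathbb E[z\mid z_{D_a}]$ is independent of $z_{D_a}$, hence uncorrelated with $y_a$. So $(Bz)_a$ involves only $z_{D_a}$. Since $\varepsilon_a$ is linear in $z$ and uncorrelated with $z_{P_a}$,

$$\Lambda_a=M_{aa}=\operatorname{Cov}(y_a,\varepsilon_a)=\operatorname{Cov}((Bz)_a,\varepsilon_a)=B_{aa}\Gamma_a .$$

Let $a\ne b$ enter a common view. After exchanging them if needed, $a\not\subseteq D_b$, so $D_a\cap D_b\subseteq P_a$. Then $\mathbb E[\varepsilon_a\mid z_{D_a\cap D_b}]=0$, and Lemma A.2(ii) gives $M_{ab}=0$.

**Sufficiency.** From $\xi_{j_0}$ with $j_0\in C$, generate independent vectors $\nu\sim\mathcal N(0,M-B\Sigma B^\top)$ and $\nu'\sim\mathcal N(0,I_N)$. Put $y=Bz+\nu$, which has covariance $M$. With $^+$ denoting the pseudoinverse, define

$$\gamma_a=(\Lambda_a^+)^{1/2}y_a+(I-\Lambda_a\Lambda_a^+)\nu'_a,\qquad u_j=F_{\mathcal N}(\gamma_j).$$

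Within each view, $\gamma$ is standard normal. Each $u_j$ depends only on $z_{D_j}$ and $\xi_{j_0}$. So Lemma A.3 applies.

The block $\hat c_a$ determines $y_a$, and is a function of $\nu'$ and $(y_b)_{b\subseteq D_a}$. We check that $\varepsilon_a-y_a$ is uncorrelated with all of these.

- It is uncorrelated with $y_a$, because $B_{aa}\Gamma_a=M_{aa}$.
- It is uncorrelated with $y_b$ for $b\subseteq P_a$, because $M_{ab}=0$ and $y_b$ is linear in $(z_{P_a},\nu)$.
- It is uncorrelated with $\nu'$ by construction.

Joint Gaussianity now gives $\mathbb E[\varepsilon_a\mid\hat c_a]=y_a$, whose covariance is $\Lambda_a$. ∎

### A.7 Proof for Cor. 3.6

In a laminar design, the atoms of each view form a chain under inclusion of signatures. The chain rule gives $\Delta(p)=0$ for every $p$, and Thm. 3.1 yields case 1.

In a non-laminar design, some view contains atoms $a,b$ with incomparable signatures. Pick $i\in a$ and $j\in b$. Let $p$ be Gaussian with unit variances and a single nonzero correlation $\rho$, between $z_i$ and $z_j$. Then every $q_k$ is standard normal, and

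$$\Delta(p)=-\tfrac12\,|\sigma(i)\cap\sigma(j)|\,\log(1-\rho^2)>0 .$$

Thms. 3.1 and 3.4 yield case 2.

Call an atom $a$ a *root* if $P_a=\emptyset$. Every $D_j$ contains a root, namely an atom in it with maximal signature. So every view contains a root, and two views that share a latent share a root. If no view contained two roots, connectivity would give a root common to all views.

Thus $C=\emptyset$ forces some view to contain two roots $a,b$. Their signatures intersect and are incomparable, so the design is not laminar. This shows that the three classes are disjoint and exhaustive.

Use the Gaussian law above for these two roots. The contents $D_a=a$ and $D_b=b$ are disjoint, and by Mehler's formula their maximal correlation is $|\rho|$. Thm. 3.2 gives the bound in case 3 for every $\rho\ne0$, while $\Delta(p)\to0$ as $\rho\to0$. ∎
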